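# A Multiplier Rule for Stable Vector Problems: A Counterexample and a Short Proof of a Corrected Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Sama stated a multiplier rule for vector optimization problems whose constraint cone has nonempty weak interior and whose discretized data are stable and contingently convex. We show that the rule is false as stated, even for Lipschitz functions of one real variable. Under the same hypotheses, we prove that it becomes true when the sum of the two contingent epiderivatives is replaced by the contingent epiderivative of the Lagrangian. The proof rests on one finite-dimensional separation. All of the original conclusions are recovered if, in addition, the discretized constraint map is directionally differentiable in the Hadamard sense.

*Keywords:* Multiplier rules, stable maps, contingent epiderivatives, weak interior, weak minimizers, counterexamples

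## 1. Introduction

Let $X$ and $Z$ be real normed spaces, let $S\subset X$, and let $K\subset Z$ be a closed convex cone, with dual cone
$$K^+=\{\mu^*\in Z^*:\mu^*(k)\ge 0\text{ for all }k\in K\}.$$
Let $\mathbb R^m$ be ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\neq\emptyset$. Given maps $f:S\to\mathbb R^m$ and $g:S\to Z$, consider the problem
$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in -K,\ x\in S.$$
A feasible point $\bar x$ is a *weak minimizer* if no feasible $x$ satisfies $f(x)\in f(\bar x)-\operatorname{int}C$.

A multiplier rule at $\bar x$ asks for a nonzero pair $(\lambda^*,\mu^*)\in C^+\times K^+$ with $\mu^*(g(\bar x))=0$ that satisfies a first-order inequality. In terms of the contingent epiderivative $D_\uparrow$ and the contingent cone $T(S,\bar x)$, two candidates are
$$D_\uparrow(\lambda^*\circ f)(\bar x)(u)+D_\uparrow(\mu^*\circ g)(\bar x)(u)\ge0\quad\text{for all }u\in T(S,\bar x),\tag{1}$$
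$$D_\uparrow(\lambda^*\circ f+\mu^*\circ g)(\bar x)(u)\ge0\quad\text{for all }u\in T(S,\bar x).\tag{2}$$
They agree for smooth data. For stable data, (1) implies (2), because $D_\uparrow$ is a lower limit. The converse can fail, since the two lower limits in (1) may be attained along different sequences.

Corley [1] obtained multiplier rules with graphical derivatives by separation. Götz and Jahn [3] did so with the contingent epiderivative of Jahn and Rauh [6]. Related first-order conditions were given by Ginchev, Guerraggio and Rocca [2] for Lipschitz data, and by Jiménez and Novo [7] for stable data. Rules in terms of scalarized maps were studied for finite-dimensional $Z$ in [5].

The closest work is that of Khan and Sama [8]. They observed that a cone with nonempty weak interior is determined by finitely many functionals. From this they deduced their main result [8, Theorem 4.4], which asserts (1), and its equivalence with a componentwise rule, for stable and contingently convex data.

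The purpose of this note was to simplify the proof of that theorem. **It cannot be proved at full strength, because it is false.** We give counterexamples to the rule and to both directions of the equivalence. We then prove two corrected versions. Theorem 4.3 keeps the hypotheses of [8] and concludes (2). Corollary 4.5 keeps the conclusions of [8] and adds a differentiability hypothesis. The reduction to finite dimensions is the idea of [8], and the separation argument follows the pattern of [1, 3], but no result of those papers is assumed.

Section 2 fixes the terminology, and Section 3 carries out the reduction. Section 4 contains the counterexamples and the corrected rules.

## 2. Preliminaries

We identify $\mathbb R^p$ with its dual. For a subset $A$ of a normed space and $a\in A$, the *contingent cone* $T(A,a)$ consists of those $u$ for which there are $t_k\to0^+$ and $u_k\to u$ with $a+t_ku_k\in A$.

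Fix $\bar x\in S$. When $A=S$ and $a=\bar x$, we call such a sequence $(t_k,u_k)$ a *$u$-sequence*. For a map $F$ from $S$ to a normed space we then write
$$\Delta_kF=\frac{F(\bar x+t_ku_k)-F(\bar x)}{t_k}.$$
Given a closed convex cone $Q$ in the target space, put
$$\operatorname{epi}F=\{(x,v):x\in S,\ v\in F(x)+Q\},$$
$$D_c(F+Q)(\bar x)(u)=\{v:(u,v)\in T(\operatorname{epi}F,(\bar x,F(\bar x)))\}.$$
Thus $v\in D_c(F+Q)(\bar x)(u)$ exactly when $v=\lim v_k$ with $v_k\in\Delta_kF+Q$ along some $u$-sequence.

As in [8, Section 2], the *contingent epiderivative* of $\psi:S\to\mathbb R$ is given by
$$D_\uparrow\psi(\bar x)(u)=\liminf_{\substack{t\to0^+,\ w\to u\\ \bar x+tw\in S}}\frac{\psi(\bar x+tw)-\psi(\bar x)}{t},\qquad u\in T(S,\bar x).$$

**Definition 2.1.** At the point $\bar x$, the map $F$ is called

- *stable* if, for some $M$, we have $\|F(x)-F(\bar x)\|\le M\|x-\bar x\|$ for all $x\in S$ near $\bar x$;
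- *contingently $Q$-convex* if $T(\operatorname{epi}F,(\bar x,F(\bar x)))$ is convex;
- *directionally differentiable* (in the Hadamard sense, relative to $S$) if, for each $u\in T(S,\bar x)$, the quotients $\Delta_kF$ converge to one limit $F'(\bar x;u)$ along all $u$-sequences.

Formulas of the following kind are known; see [4, Proposition 2.2], as quoted in [8].

**Lemma 2.2.** *Let $F:S\to\mathbb R^p$ be stable at $\bar x$, let $\ell\in Q^+$, and let $u\in T(S,\bar x)$. Then*
$$D_\uparrow(\ell\circ F)(\bar x)(u)=\min\{\ell(v):v\in D_c(F+Q)(\bar x)(u)\}.$$

*Proof.* If $v_k\in\Delta_kF+Q$ and $v_k\to v$, then $\ell(v_k)\ge\ell(\Delta_kF)$. Hence $\ell(v)\ge D_\uparrow(\ell\circ F)(\bar x)(u)$.

Now take a $u$-sequence that realizes the lower limit. By stability $(\Delta_kF)$ is bounded, so it has a cluster point. This point lies in $D_c(F+Q)(\bar x)(u)$ and gives equality. $\square$

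## 3. Discretization of the Cone

For linearly independent $\mu_1^*,\dots,\mu_n^*\in Z^*$, put
$$T^*=(\mu_1^*,\dots,\mu_n^*):Z\to\mathbb R^n,\qquad \mathbb K_n=T^*(K).$$
The families allowed in [8, Theorem 4.4] are the following.

**Definition 3.1.** The family is *admissible* if the convex cone $\mathbb K_n$ is closed, has nonempty interior, and satisfies
$$K^+=\{\mu\circ T^*:\mu\in\mathbb K_n^+\}.\tag{3}$$

By linear independence, $\mu\mapsto\mu\circ T^*$ is then a bijection from $\mathbb K_n^+$ onto $K^+$. The next lemma contains Theorems 3.1 and 3.5 of [8].

**Lemma 3.2.** *If $K$ has nonempty weak interior, then an admissible family exists. For every admissible family and every $z\in Z$,*
$$z\in K\iff T^*z\in\mathbb K_n.\tag{4}$$

*Proof.* Let $e$ be a weak interior point of $K$. Take a basic weak neighborhood of $e$ inside $K$, and let $\mu_1^*,\dots,\mu_n^*$ be a basis of the span of the functionals defining it. Then $e+(T^*)^{-1}(V)\subset K$ for some open ball $V$ about $0\in\mathbb R^n$. The map $T^*$ is onto, so it has a continuous linear right inverse $R$.

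If $T^*z=0$, then $\varepsilon e+z\in K$ for all $\varepsilon>0$, so $z\in K$. Hence $K+\ker T^*=K$, and $\mathbb K_n=R^{-1}(K)$. This set is closed and contains $T^*e+V$.

Each $\mu^*\in K^+$ vanishes on the subspace $\ker T^*\subset K$. Therefore $\mu^*=(\mu^*\circ R)\circ T^*$, with $\mu^*\circ R\in\mathbb K_n^+$. The other inclusion in (3) is immediate, so the family is admissible.

Finally, take any admissible family. If $T^*z\in\mathbb K_n$, then (3) gives $\mu^*(z)\ge0$ for all $\mu^*\in K^+$, so $z\in K$ by the bipolar theorem. The converse is the definition of $\mathbb K_n$. $\square$

## 4. Multiplier Rules for Stable Data

For an admissible family, write
$$h=T^*\circ g,\qquad F=(f,h),\qquad Q=C\times\mathbb K_n.$$
We compare four statements, of which the first three come from [8].

- **(i)** The point $\bar x$ is a weak minimizer of $(P)$.
- **(ii)** Some nonzero $(\lambda^*,\mu^*)\in C^+\times K^+$ satisfies $\mu^*(g(\bar x))=0$ and (1).
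- **(iii)** Some nonzero $(\lambda^*,\mu)\in C^+\times\mathbb K_n^+$ satisfies $\mu(h(\bar x))=0$ and
$$D_\uparrow(\lambda^*\circ f)(\bar x)(u)+\sum_{i=1}^n\mu_iD_\uparrow(\mu_i^*\circ g)(\bar x)(u)\ge0\quad\text{for all }u\in T(S,\bar x).$$
- **(iv)** Some nonzero $(\lambda^*,\mu^*)\in C^+\times K^+$ satisfies $\mu^*(g(\bar x))=0$ and (2).

The hypotheses of [8, Theorem 4.4] are these.

> **(H)** The cone $K$ has nonempty weak interior, the family $\{\mu_i^*\}$ is admissible, and $F$ is stable and contingently $Q$-convex at $\bar x$.

That theorem asserts that (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii) under (H). It also asserts that $\lambda^*\ne0$ under the regularity condition
$$D_c(h+\mathbb K_n)(\bar x)(T(S,\bar x))+\operatorname{cone}(h(\bar x)+\mathbb K_n)=\mathbb R^n.\tag{5}$$

In the next two examples, $X=\mathbb R$, $m=1$, $S=C=\mathbb R_+$ and $\bar x=0$. Both use a familiar Lipschitz function with no right derivative at $0$:
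$$\varphi(x)=x\sin(\ln x)\quad(x>0),\qquad\varphi(0)=0.$$
Since $\sin(\ln x)$ takes every value in $[-1,1]$ arbitrarily near $0$,
$$D_\uparrow(c\varphi+d\,\mathrm{id})(0)(u)=(d-|c|)u\qquad(c,d\in\mathbb R,\ u\ge0).\tag{6}$$

Every map $F(x)=\varphi(x)a+xb$ with $a,b\in\mathbb R^p$ is stable at $0$. It is also contingently $Q$-convex there for every closed convex cone $Q$, because
$$T(\operatorname{epi}F,(0,0))=\{(u,\ sa+ub+q):|s|\le u,\ q\in Q\}.\tag{7}$$
To verify (7), note that the right side is a convex cone containing $\operatorname{epi}F$. It is closed, since $s$ stays bounded along a convergent sequence. This gives the inclusion $\subset$.

Conversely, let $u>0$, $|s|\le u$ and $q\in Q$. Choose $x_k\to0^+$ with $\sin(\ln x_k)=s/u$, and put $t_k=x_k/u$. Then
$$t_k(u,\ sa+ub+q)=(x_k,\ F(x_k)+t_kq)\in\operatorname{epi}F.$$
The case $u=0$ follows from $\{0\}\times Q\subset\operatorname{epi}F$.

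**Example 4.1 (the rule fails).** Let
$$Z=\mathbb R,\qquad K=\mathbb R_+,\qquad T^*=\mathrm{id},\qquad f=\varphi,\qquad g=-\varphi.$$
By (7), hypothesis (H) holds. Condition (5) also holds, since (7) gives $D_c(h+\mathbb R_+)(0)(u)=[-u,\infty)$ for $u\ge0$. A point $x\in S$ is feasible exactly when $f(x)\ge0=f(0)$, so (i) holds.

By (6), inequality (1) at $u=1$ reads
$$-\lambda^*-\mu^*\ge0.$$
No nonzero pair in $\mathbb R_+\times\mathbb R_+$ satisfies this. Hence (ii) fails, and so does (iii), which here is the same statement.

This disproves [8, Theorem 4.4]. Since $Z=\mathbb R$, it also disproves Theorem 4.2 and Corollary 4.7 of [8]. $\square$

**Example 4.2 (the equivalence fails in both directions).** Keep the problem of Example 4.1, but use the admissible family $T^*=-\mathrm{id}$. Then $\mathbb K_1=\mathbb K_1^+=-\mathbb R_+$ and $h=\varphi$, and (H) holds by (7). For $(\lambda^*,\mu_1)=(1,-1)$, the left side of the inequality in (iii) is $-u+u=0$. Thus (iii) holds, while (ii) still fails.

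For the other direction, let
$$Z=\mathbb R^2,\quad K=\mathbb R^2_+,\quad T^*=\mathrm{id},\quad f(x)=-x,\quad g(x)=(x+2\varphi(x),\ x-2\varphi(x)).$$
Again (H) holds by (7), and (i) holds because $0$ is the only feasible point. Statement (ii) holds with $\lambda^*=2$ and $\mu^*=(1,1)$. By (6), the inequality in (iii) at $u=1$ reads $-\lambda^*-\mu_1-\mu_2\ge0$, so (iii) fails. $\square$

The following rule is valid under the original hypotheses.

**Theorem 4.3.** *Assume (H). Then (i) $\Rightarrow$ (iv). If (5) holds, every pair satisfying (iv) or (ii) has $\lambda^*\neq0$.*

*Proof.* Assume (i), and put
$$A=D_c(F+Q)(\bar x)(T(S,\bar x)),\qquad \Omega=-\operatorname{int}Q-(0,h(\bar x)).$$
The set $A$ is the projection of $T(\operatorname{epi}F,(\bar x,F(\bar x)))$ to $\mathbb R^m\times\mathbb R^n$, so it is convex and contains $0$. The set $\Omega$ is nonempty, open and convex.

These sets are disjoint. Otherwise, since $\Omega$ is open, the definition of $A$ gives $x\in S$, $t\in(0,1)$ and $(y,z)\in\Omega$ with $F(x)\in F(\bar x)+t(y,z)-Q$. Then
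$$f(x)\in f(\bar x)+ty-C\subset f(\bar x)-\operatorname{int}C,$$
$$h(x)\in(1-t)h(\bar x)+t\,(h(\bar x)+z)-\mathbb K_n\subset-\mathbb K_n.$$
By (4) the point $x$ is feasible, contradicting (i).

Separating $A$ from $\Omega$, and using that $Q$ is the closure of its interior, we obtain $\ell=(\lambda^*,\mu)\ne0$ with
$$\ell(v)+\ell(q)+\mu(h(\bar x))\ge0\qquad\text{for all }v\in A,\ q\in Q.$$
Taking $v=0$ shows that $\ell\in Q^+=C^+\times\mathbb K_n^+$ and $\mu(h(\bar x))\ge0$. Since $h(\bar x)\in-\mathbb K_n$, it follows that $\mu(h(\bar x))=0$. Taking $q=0$ now shows that $\ell\ge0$ on $A$. By Lemma 2.2,
$$D_\uparrow(\ell\circ F)(\bar x)(u)\ge0\qquad\text{for all }u\in T(S,\bar x).$$
This is (iv), with $\mu^*=\mu\circ T^*$.

For the last assertion, a pair satisfying (ii) also satisfies (iv), by superadditivity of the lower limit. Suppose that $(0,\mu^*)$ satisfies (iv), and use (3) to write $\mu^*=\mu\circ T^*$ with $0\ne\mu\in\mathbb K_n^+$. By Lemma 2.2 applied to $h$, the functional $\mu$ is nonnegative on the first summand in (5). It is nonnegative on the second because $\mu(h(\bar x))=0$. Hence $\mu\ge0$ on $\mathbb R^n$, so $\mu=0$, a contradiction. $\square$

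To pass from (iv) to (ii), it suffices to split the epiderivative of the Lagrangian. The next result says exactly when this can be done for all multipliers.

**Proposition 4.4.** *Assume (H), and let $u\in T(S,\bar x)$. The identity*
$$D_\uparrow(\lambda^*\circ f+\mu\circ h)(\bar x)(u)=D_\uparrow(\lambda^*\circ f)(\bar x)(u)+D_\uparrow(\mu\circ h)(\bar x)(u)\tag{8}$$
*holds for all $(\lambda^*,\mu)\in Q^+$ if and only if*
$$D_c(F+Q)(\bar x)(u)=D_c(f+C)(\bar x)(u)\times D_c(h+\mathbb K_n)(\bar x)(u).\tag{9}$$

*Proof.* If (9) holds, then Lemma 2.2 applied to $F$, $f$ and $h$ gives (8).

Let $E$ be the left side of (9). It is always contained in the right side. It is also nonempty, closed and convex, and $E+Q\subset E$. If (9) fails, choose $v$ in the right side but outside $E$. Strict separation gives $\ell=(\lambda^*,\mu)$ with $\ell(v)<\inf\ell(E)$, and $E+Q\subset E$ forces $\ell\in Q^+$. By Lemma 2.2, the left side of (8) equals $\inf\ell(E)$, while the right side is at most $\ell(v)$. So (8) fails. $\square$

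**Corollary 4.5.** *Assume (H).*

*(a) If (9) holds for all $u\in T(S,\bar x)$, then (i) $\Rightarrow$ (ii). This applies whenever $f$ or $h$ is directionally differentiable at $\bar x$.*

*(b) If $h$ is directionally differentiable at $\bar x$, then (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii). If (5) also holds, then $\lambda^*\ne0$ in both (ii) and (iii).*

*Proof.* (a) By (8), the multipliers of Theorem 4.3 satisfy (ii). If $f$ or $h$ is directionally differentiable, one of the lower limits on the right of (8) is a limit. Then (8) holds for all multipliers, and hence so does (9).

(b) For every $\mu\in\mathbb R^n$ and $u\in T(S,\bar x)$,
$$D_\uparrow(\mu\circ h)(\bar x)(u)=\mu(h'(\bar x;u))=\sum_{i=1}^n\mu_iD_\uparrow(\mu_i^*\circ g)(\bar x)(u).$$
Thus the bijection $\mu\mapsto\mu\circ T^*$ identifies (iii) with (ii). The rest follows from (a) and Theorem 4.3. $\square$

The weak interior remains relevant for the corrected rule. The following adaptation of [8, Example 4.3] shows that (i) need not imply (iv) if $K$ merely has nonempty norm interior, even when $(f,g)$ is stable and contingently $C\times K$-convex.

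**Example 4.6.** Let $Z=\mathbb R\times\ell^2$ and $K=\{(r,w):r\ge\|w\|\}$, and let $(e_k)$ be the standard basis of $\ell^2$. Take $C=\mathbb R_+$, $S=\{0\}\cup\{1/k:k\ge1\}\subset\mathbb R$, and
$$f(x)=-x,\qquad g(0)=0,\qquad g(1/k)=\tfrac1k(-1,2e_k).$$
The data are stable at $\bar x=0$, which is the only feasible point.

If $t>0$ and $tu\in\{0,1/k\}$, then $t(u,y,r,w)\in\operatorname{epi}(f,g)$ exactly when $y\ge-u$ and $r+u\ge\|w-2ue_k\|$. Since $e_k\to0$ weakly, the contingent cone to the epigraph at the origin is contained in the convex set
$$\Big\{(u,y,r,w):u\ge0,\ y\ge-u,\ r+u\ge\sqrt{\|w\|^2+4u^2}\Big\}.$$
Every point of this set is tangent. This is clear for $u=0$. For $u>0$, use $t_k=1/(ku)$ and replace $r$ by $\max\{r,\|w-2ue_k\|-u\}$, which tends to $r$. Hence $(f,g)$ is contingently $C\times K$-convex at $0$.

Let $\lambda^*\ge0$ and $\mu^*=(\rho,\omega)\in K^+$, so that $\rho\ge\|\omega\|$. Taking difference quotients at $x=1/k$ gives
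$$D_\uparrow(\lambda^*\circ f+\mu^*\circ g)(0)(1)\le-\lambda^*-\rho.$$
The right side is negative unless $(\lambda^*,\mu^*)=0$, so (iv) fails. $\square$

## 5. Concluding Remarks

The discretization in [8] is correct. The failure comes from two later steps. The first is the finite-dimensional rule [8, Theorem 4.2], whose proof asserts that an argument of [5] extends to contingently convex maps. Example 4.1 rules this out. The second is the use of $D_\uparrow$ as a linear operation on stable functions, which (6) rules out. We rely on [8] for the description of [5], and make no claim about the results of [5] under their own hypotheses.

When $f$ and $T^*\circ g$ are differentiated along the same sequences, no sum rule is needed. After the reduction of Section 3, the corrected rule follows from the Bolzano–Weierstrass theorem and one separation in $\mathbb R^{m+n}$.

A rule with two separate terms is also available under (H) alone. For bounded quantities, $\liminf(a+b)\le\liminf a+\limsup b$. Theorem 4.3 therefore shows that (1) holds at a weak minimizer once either of its two lower limits is replaced by the corresponding upper limit.
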